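\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bd}{\bar\delta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{For Ergodic Signals in Gaussian Noise, the Mixed Entropy Deficit Is the Distance to Perfect Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete $Z$ and an independent continuous $X$ satisfy $h(X+Z)\le H(Z)+h(X)$. We give the deficit in this inequality an exact operational meaning. Let $Z$ be a stationary ergodic sequence with a countable real alphabet and $H(Z_0)<\infty$. Let $X$ be an independent stationary Gaussian noise whose spectral density $S$ has an integrable logarithm. We prove that the deficit per sample equals the distance, in the metric $\frac1{4\pi}\int_{-\pi}^{\pi}|\ln S-\ln S'|\,d\omega$, from $S$ to the set of spectra for which the entire sequence $X+Z$ determines $Z$ with probability one. The spectrum need only be changed on an arbitrarily small part of any prescribed band. The same formula holds for the simultaneous recovery of all integer sequences, with the largest deficit of an integer signal in place of the deficit of $Z$. It follows that time-invariant convolutional lattice codes reach the Poltyrev limit in the sense of symbol error probability. The nearly optimal spectra are not explicit, but we also give explicit spectra, with a single zero and positive prediction error, for which all integer sequences are recovered once the noise is weak enough.
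\end{abstract}

\section{Introduction}
A molecular motor advances along its track in steps of a few fixed lengths, and a one bit memory sits in one of two wells. In both cases an instrument records a discrete state $Z$ plus thermal noise $X$. With these examples in mind, Melbourne, Talukdar, Bhaban and Salapaka \cite{MTBS} studied the deficit
\[
\delta(X,Z)=H(Z)+h(X)-h(X+Z)=H(Z\mid X+Z).
\]
For integer valued $Z$ and independent $X$ with density $f$ they proved
\begin{equation}\label{eq:source}
\delta(X,Z)\le\int_\R f(y)\ln\Big(1+\frac{\sum_{m\ne0}f(y+m)}{f(y)}\Big)dy .
\end{equation}
For Gaussian $X$ of variance $\sigma^2<1/4$ they bounded this integral by $e^{-1/8\sigma^2}(7+1/(2\sigma))/\sqrt{2\pi}$, and showed that the exponent cannot be improved. Bounds for more general mixtures followed in \cite{MTBMS}.

An experiment produces a long record, and one would like to read every state from it correctly. For independent states in white Gaussian noise this is impossible: the deficit is positive for every $\sigma$, so errors occur at a positive rate. The noise of an instrument is usually correlated, however. How much correlation does it take to remove the errors altogether?

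Recovery of $Z$ from the sequence $X+Z$ with probability one is called perfect filtering. Furstenberg \cite{Fur} obtained it for disjoint integrable processes, a hypothesis that forces one of the two to have zero entropy. It can also be achieved by encoding the signal with a nonlinear stationary code \cite{GOD,Kie}, or by restricting the signal to a thin set of sequences \cite{LPP}. For arbitrary integer signals, the natural approach is to recover $X$ from its fractional parts. This is the task of a modulo analog-to-digital converter, and Ordentlich et al.\ \cite{OTHSW} solve it by linear prediction with a small probability of error per sample. It is also the decoding problem for the convolutional lattice codes of Shalvi, Sommer and Feder \cite{SSF}, who report simulations about 1 dB from capacity. None of these results gives zero error for an uncoded signal of positive entropy in Gaussian noise with positive prediction error. We show that zero error is possible there, and that the deficit is exactly what it costs.

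\subsection{Contribution}
Throughout, the noise is stationary and Gaussian, and has a spectral density $S$ with $\ln S$ integrable. Lowering $S$ to $S'$ reduces the entropy rate of the noise by $\frac1{4\pi}\int_{-\pi}^\pi\ln(S/S')\,d\omega$. It is easy to see that the deficit per sample falls by no more than this amount. Our main result, Theorem~\ref{thm:main}, is that for every stationary ergodic discrete signal with $H(Z_0)<\infty$, this rate of exchange can be approached all the way down to perfect filtering. The same is true for all integer sequences at once.

Two consequences may be stated here. First, if the $Z_n$ are independent and identically distributed, with finite entropy, and $X_0\sim\mathcal N(0,\sigma^2)$, then
\[
\delta(X_0,Z_0)=\inf I(X_0;X_{-1},X_{-2},\dots),
\]
where the infimum is over noises of variance $\sigma^2$ that allow perfect filtering of $Z$. If every integer sequence is to be recovered, the infimum is the integral in \eqref{eq:source}. Second, the prediction errors of the noises that allow recovery of every integer sequence fill the interval $(0,1/(2\pi e))$. The endpoint is Poltyrev's limit \cite{Pol} for arbitrary constellations of unit density.

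The decoders are noncausal. The spectra in Theorem~\ref{thm:main} are obtained by a limiting argument and may depend on the law of the signal. For integer sequences we therefore add two results. Starting from white noise, the nearly optimal spectra can be taken infinitely differentiable. Also, the explicit spectrum
\[
\sigma^2\exp\Big(-\ln^\gamma\frac1{|\sin(\omega/2)|}\Big)
\]
allows recovery of every integer sequence for all small $\sigma$ if $\gamma>2$, and for no $\sigma$ if $0<\gamma<3/2$.

\subsection{Organization}
Section II sets up the deficit rate and its elementary properties. Section III proves the main theorem and its consequences. Section IV treats explicit and smooth spectra, and Section V shows what cannot be improved. Sections VI and VII conclude and list open questions.

\section{Background}
Entropies are in nats. An unmarked integral is over the circle $\R/2\pi\Z$ with respect to $d\omega/2\pi$, and $|E|$ is the measure of a set $E$ in this normalization. Sequences are indexed by $\Z$. We write $X_1^n=(X_1,\dots,X_n)$ and $X_{<0}=(X_n)_{n<0}$, and denote entropy rates by $\bar H$ and $\bar h$. A finitely supported sequence $\phi$ has transform $\hat\phi(\omega)=\sum_n\phi_ne^{-in\omega}$.

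Let $\cS$ be the set of even functions $S\ge0$ on the circle such that $S$ and $\ln S$ are integrable, with the metric
\[
d(S,S')=\frac12\int|\ln S-\ln S'| .
\]
The noise with spectrum $S$ is the centered stationary Gaussian sequence with $\E X_0X_n=\int e^{in\omega}S$. By the Szeg\H{o}--Kolmogorov theorem \cite{Sim}, its mean square error of prediction from the past is $v(S)=\exp\int\ln S$, and $\bar h(X)=\frac12\ln(2\pi e\,v(S))$.

\begin{defn}\label{def:models}
Let $X$ be the noise with spectrum $S\in\cS$. We consider two models.
\begin{itemize}
\item In the \emph{signal model}, $Z$ is a given stationary ergodic sequence, independent of $X$, with values in a countable subset of $\R$ and with $H(Z_0)<\infty$.
\item In the \emph{lattice model}, $Z_n=-\lfloor X_n\rfloor$.
\end{itemize}
In both models the observation is $Y=X+Z$, and we put
\[
\delta_n(S)=H(Z_1^n\mid Y_1^n),\qquad \bd(S)=\lim_{n\to\infty}\frac{\delta_n(S)}n .
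\]
The spectrum $S$ is \emph{perfect} if $Z_0$ is almost surely equal to a measurable function of the sequence $Y$. When the models must be distinguished, we write $\bd_Z$ for the first and $\bd_*$ for the second.
\end{defn}

The limit exists by subadditivity. The chain rule gives
\begin{equation}\label{eq:rates}
\bd_Z(S)=\bar H(Z)+\bar h(X)-\bar h(Y),\qquad \bd_*(S)=\bar h(X)-\bar h(Y).
\end{equation}
In the lattice model $Y$ is the sequence of fractional parts of $X$. It is unchanged when an integer sequence $z$ is added to $X$. If $S$ is perfect in this model, a single decoder therefore recovers every $z\in\Z^\Z$ from $X+z$, outside one null set of noise paths. For the constant spectrum $\sigma^2$, the number $\bd_*(\sigma^2)=\delta_1(\sigma^2)$ is the integral in \eqref{eq:source}.

The covariances of $X$ tend to zero, so $X$ is mixing. Hence the pair $(X,Z)$ is ergodic in both models. We use the stationary filtration
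\[
\F_n=\sigma(Y,\ Z_j:j\le n)=\sigma(Y,\ X_j:j\le n),
\]
in which the whole of $Y$ is known from the start.

\begin{prop}\label{prop:basic}
In either model, $\bd(S)=H(Z_0\mid\F_{-1})$. In particular $\bd(S)=0$ if $S$ is perfect.

Let $S'\le S$ belong to $\cS$. Write $X=X'+V$, where $X'$ and $V$ are independent Gaussian sequences with spectra $S'$ and $S-S'$, jointly independent of $Z$ in the signal model. Then for every $L\ge1$,
\begin{equation}\label{eq:gain}
0\le\bd(S)-\bd(S')=\frac1L\,I(Z_1^L;V\mid\F_0)\le d(S,S').
\end{equation}
For arbitrary $S,S'\in\cS$ one has $|\bd(S)-\bd(S')|\le d(S,S')$.
\end{prop}

\begin{proof}
If $V$ is any sequence that is jointly stationary with $(X,Z)$, then
\[
H(Z_1^n\mid Y_1^n,V_1^n)=\sum_{j=1}^nH\big(Z_0\mid Z_{1-j}^{-1},Y_{1-j}^{n-j},V_{1-j}^{n-j}\big).
\]
The terms are at most $H(Z_0)<\infty$. By martingale convergence they tend to $H(Z_0\mid\F_{-1},V)$ as $j$ and $n-j$ tend to infinity. Using the chain rule once more,
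\begin{equation}\label{eq:twosided}
\lim_{n}\frac1nH(Z_1^n\mid Y_1^n,V_1^n)=H(Z_0\mid\F_{-1},V)=\frac1LH(Z_1^L\mid\F_0,V).
\end{equation}
The case $V=0$ is the first assertion.

Now take $V$ as in the statement, and let $Y',Z'$ be associated with the noise $X'$. The pairs $(Y_1^n,V_1^n)$ and $({Y'}_1^n,V_1^n)$ determine each other. Given either pair, $Z_1^n$ and ${Z'}_1^n$ determine each other. Since $V$ is independent of $(Y',Z')$, it follows that $H(Z_1^n\mid Y_1^n,V_1^n)=\delta_n(S')$. Together with \eqref{eq:twosided}, this proves the equality in \eqref{eq:gain}. Next, $V_1^n$ and $Y_1^n$ are conditionally independent given $X_1^n$, so
\[
\delta_n(S)-\delta_n(S')=I(X_1^n;V_1^n\mid Y_1^n)\le I(X_1^n;V_1^n)=h(X_1^n)-h({X'}_1^n).
\]
Dividing by $n$ gives the upper bound in \eqref{eq:gain}. For arbitrary $S$ and $S'$, compare both with $\min(S,S')$.
\end{proof}

\begin{rmk}\label{rmk:sup}
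The number $\bd_*(S)$ is the supremum of $\bd_Z(S)$ over integer valued signals $Z$. Indeed $\bd_Z\le\bd_*$, because $X+Z$ determines the fractional parts of $X$. Conversely, let the $Z_n$ be independent and uniform on $\{1,\dots,M\}$. Splitting $X+Z$ into integer and fractional parts in \eqref{eq:rates} gives $\bd_*-\bd_Z\le H(Z_0+\lfloor X_0\rfloor)-\ln M$. Compare the law of $Z_0+\lfloor X_0\rfloor$ with the mass function proportional to $e^{-\operatorname{dist}(\cdot,[1,M])}$. This bounds the right side by $\ln(1+2/M)+\E\lfloor X_0\rfloor^2/M$, which tends to zero.
\end{rmk}

A vanishing deficit rate is turned into perfect filtering by any further reduction of the noise level. We use the identity of Guo, Shamai and Verd\'u \cite{GSV}. If $A$ is a square integrable random vector, $G$ is an independent standard Gaussian vector and $W_r=\sqrt r\,A+G$, then
\[
I(A;W_r)=\frac12\int_0^r\E\big|A-\E[A\mid W_s]\big|^2ds,
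\]
and the integrand is nonincreasing in $s$.

\begin{lem}\label{lem:perfect}
In either model, if $\bd(S)=0$, then $tS$ is perfect for every $0<t<1$.
\end{lem}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $X_1^n$. Take $A=\Sigma^{-1/2}X_1^n$ and $r=1/t-1$, with $G$ independent of $(X,Z)$. The vector $X_1^n-\E[X_1^n\mid W_r]$ is independent of $W_r$ and has covariance $t\Sigma$. As in the preceding proof, revealing $W_r$ therefore reduces the model to the one with spectrum $tS$. Let $C\preceq\Sigma$ be the error covariance for estimating $n$ consecutive noise samples from the corresponding $n$ observations in that model. The identity above, applied conditionally on $Y_1^n$, gives
\[
\frac r2\tr(\Sigma^{-1}C)\le I(X_1^n;W_r\mid Y_1^n)\le\delta_n(S)=o(n).
\]
Let $u_j$ be an orthonormal basis of eigenvectors of $\Sigma$. The eigenvalues are $\lambda_j=\int|\hat u_j|^2S$. Put $c_j=u_j^{T}Cu_j/\lambda_j\in[0,1]$. For every $K>0$,
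\[
\tr C=\sum_j\lambda_jc_j\le K\sum_jc_j+\sum_j(\lambda_j-K)^+\le o(n)+n\int(S-K)^+ ,
\]
by Jensen's inequality and the identity $\sum_j|\hat u_j|^2=n$. Hence $\tr C=o(n)$. Every diagonal entry of $C$ is at least the mean square error for estimating one noise sample from the entire observation, in the model with spectrum $tS$. That error is therefore zero.
\end{proof}

\section{Removing the Deficit}
The main step is to show that a deep and narrow notch in the spectrum lowers a positive deficit by almost the largest amount that \eqref{eq:gain} allows. Given the observation, the noise is a discrete random sequence. Its Fourier coefficients in a narrow band nevertheless obey a central limit theorem. At any fixed resolution they behave like continuous variables, so nearly every nat spent on measuring them precisely is a nat learned about the signal.

Steps 1 and 2 below adapt the martingale approximation of Fourier transforms due to Peligrad and Wu \cite{PW}; see \cite{BP} for its conditional form. We use the following central limit theorem \cite[Corollary 3.1]{HH}. Suppose that in an array of martingale differences the row sums of the conditional variances converge in probability to a constant $c$, and that the conditional Lindeberg condition holds. Then the row sums converge in law to $\mathcal N(0,c)$.

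\begin{lem}\label{lem:notch}
In either model, suppose that $\bd(S)>0$. Let $E=-E$ be measurable with $|E|>0$, and let $0<\theta<1$ and $s_0>1$. There are $s\ge s_0$ and a set $B=-B\subset E$ with $|B|>0$ such that the spectrum $S'$, equal to $S/s$ on $B$ and to $S$ elsewhere, satisfies
\[
\bd(S)-\bd(S')\ge\theta\,d(S,S').
\]
\end{lem}

\begin{proof}
\emph{Step 1: choice of a frequency.} Work on the sequence space of $(X,Z)$. Let $U$ be the unitary shift on its complex $L^2$ space, which is separable. Put $P_n=\E[\,\cdot\mid\F_n]-\E[\,\cdot\mid\F_{n-1}]$, and let
\[
\xi_n=\frac{X_n-\E[X_n\mid X_j:j<n]}{\sqrt{v(S)}}
\]
be the normalized innovations of the noise. Then $\xi_n$ is $\F_n$-measurable. The vectors $b_j=P_0\xi_j$ thus vanish for $j<0$, and $\sum_j\|b_j\|^2=\sum_j\|P_{-j}\xi_0\|^2\le1$. Moreover $b_0\ne0$. Otherwise $\xi_0$, and with it $X_0$ and $Z_0$, would be $\F_{-1}$-measurable, and $\bd(S)$ would be zero.

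Consider the square integrable function
\[
\Delta(\omega)=\sum_{j\ge0}b_je^{ij\omega},
\]
which takes values in the range of $P_0$. The scalar function $\langle\Delta(\omega),b_0\rangle$ is a nonzero element of the Hardy space $H^2$, so it vanishes only on a null set. Hence $\Delta(\omega)\ne0$ almost everywhere. Since $U$ has at most countably many eigenvalues, we can choose $\alpha\in E\cap(0,\pi)$ with the following properties:
\begin{itemize}
\item $\kappa:=\|\Delta(\alpha)\|^2>0$;
\item $e^{-2i\alpha}$ is not an eigenvalue of $U$;
\item the averages of $\|\Delta(\omega)-\Delta(\alpha)\|^2$ and of $1_{E^c}(\omega)$ over $|\omega-\alpha|<r$ tend to zero with $r$.
\end{itemize}
Now choose $s\ge s_0$, and then an integer $k$, so large that
\begin{equation}\label{eq:choice}
k\big(\ln(1+s\kappa)-3\big)\ge\theta\,(k+2s)\ln s .
\end{equation}
These numbers stay fixed while the block length $L$ tends to infinity.

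\emph{Step 2: a conditional central limit theorem.} For $1\le j\le k$, let $\alpha_j=\alpha+2\pi j/L$. Let $\phi^j_n=L^{-1/2}e^{in\alpha_j}$ for $1\le n\le L$, and $\phi^j_n=0$ otherwise. Put $\Delta_n=U^n\Delta(\alpha)$ and
\[
R_j=\sum_n\phi^j_n\xi_n,\qquad M_j=\sum_n\phi^j_n\Delta_n .
\]
The function $|\hat\phi^j|^2$ is the Fej\'er kernel centered at $\alpha_j$. It has integral one and, with distances measured on the circle,
\begin{equation}\label{eq:fejer}
|\hat\phi^j(\omega)|^2\le\min\Big(L,\frac{\pi^2}{L|\omega-\alpha_j|^2}\Big)\le C_k\min\Big(L,\frac1{L|\omega-\alpha|^2}\Big).
\end{equation}
By Lebesgue's theorem on approximate identities and the third property of $\alpha$,
\begin{equation}\label{eq:lebesgue}
\int|\hat\phi^j|^2\,\|\Delta-\Delta(\alpha)\|^2\to0,\qquad\int_{E^c}|\hat\phi^j|^2\to0 .
\end{equation}
For every integer $n$,
\[
P_nR_j-\phi^j_n\Delta_n=U^n\int e^{in\omega}\hat\phi^j(\omega)\big(\Delta(\omega)-\Delta(\alpha)\big).
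\]
Sum these orthogonal terms over $1\le n\le L$. Parseval's identity and \eqref{eq:lebesgue} give
\begin{equation}\label{eq:approx}
\big\|R_j-\E[R_j\mid\F_0]-M_j\big\|\to0 .
\end{equation}

Let $\nu_L$ be the conditional law of $M=(M_1,\dots,M_k)$ given $\F_0$. We claim that almost surely $\nu_L$ converges weakly to the law of $\Gamma\in\C^k$, where the $\Gamma_j$ are independent circular complex Gaussians with $\E|\Gamma_j|^2=\kappa$.

For $c\in\C^k$ put $p(x)=\sum_jc_je^{2\pi ijx}$. Then $\re\sum_jc_jM_j$ is the sum over $1\le n\le L$ of the martingale differences $L^{-1/2}\re\big(p(n/L)e^{in\alpha}\Delta_n\big)$. Their conditional variances add up to
\begin{equation}\label{eq:variance}
\frac1{2L}\sum_{n=1}^L|p(n/L)|^2\,U^nw_1+\frac1{2L}\re\sum_{n=1}^Lp(n/L)^2e^{2in\alpha}\,U^nw_2,
\end{equation}
where $w_1=\E[|\Delta_0|^2\mid\F_{-1}]$ and $w_2=\E[\Delta_0^2\mid\F_{-1}]$ are integrable. By the ergodic theorem, the averages of $U^nw_1$ converge almost surely to $\kappa$. By the same theorem, applied to the product with a rotation, the averages of $e^{2in\alpha}U^nw_2$ converge almost surely to a limit $w$ with $Uw=e^{-2i\alpha}w$. Ergodicity makes $|w|$ constant, so $w=0$ by the choice of $\alpha$. Summation by parts now shows that \eqref{eq:variance} tends to $\frac\kappa2\int_0^1|p(x)|^2dx=\frac\kappa2|c|^2$.

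For each integer $K$, the conditional Lindeberg sum is eventually at most
\[
\frac{\|p\|_\infty^2}L\sum_{n=1}^LU^n\E\big[|\Delta_0|^21_{|\Delta_0|>K}\mid\F_{-1}\big],
\]
which tends almost surely to $\|p\|_\infty^2\E[|\Delta_0|^21_{|\Delta_0|>K}]$. So the Lindeberg sum tends to zero. The exceptional null sets in these limits do not depend on $c$. The fields $\F_n$, $n\ge0$, are countably generated and contain $\F_0$. The martingale property, the conditional moments and the almost sure limits therefore remain valid under almost every regular conditional law given $\F_0$. The martingale central limit theorem and the Cram\'er--Wold device prove the claim.

\emph{Step 3: the information supplied by the notch.} Let
\[
J=\Big[\alpha-\frac{2\pi s}L,\ \alpha+\frac{2\pi(k+s)}L\Big],\qquad B=E\cap(J\cup-J).
\]
For large $L$ we have $|B|>0$, and the corresponding spectrum $S'$ satisfies
\begin{equation}\label{eq:cost}
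d(S,S')=\frac{|B|}2\ln s\le\frac{k+2s}L\ln s .
\end{equation}
Extend the probability space so that $X=X'+V$ as in Proposition~\ref{prop:basic}. The sequence $\xi$ is obtained from $X$ by a linear filter whose transfer function has squared modulus $1/S$. Apply the same filter to $V$ and call the result $\zeta$. This is well defined in $L^2$ because $S-S'\le S$, and $\xi-\zeta$ has spectral density $S'/S$. By \eqref{eq:fejer}, $\int_{J^c}|\hat\phi^j|^2\le1/(2s)$. Using also \eqref{eq:lebesgue},
\[
\E\Big|R_j-\sum_n\phi^j_n\zeta_n\Big|^2=\int|\hat\phi^j|^2\frac{S'}S\le\frac1s+\frac1{2s}+o(1).
\]
Put $\widetilde M_j=\sum_n\phi^j_n\zeta_n-\E[R_j\mid\F_0]$. By \eqref{eq:approx}, $\E|M-\widetilde M|^2\le2k/s$ for large $L$.

Given $\F_0$, the vector $M$ is a function of $Z_1^L$ and $\widetilde M$ is a function of $V$. Apply data processing, and then the Donsker--Varadhan inequality conditionally on $\F_0$, with test function $-s|x-y|^2$. This yields
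\[
I(Z_1^L;V\mid\F_0)\ge I(M;\widetilde M\mid\F_0)\ge-2k-\E\ln Q_L,\qquad Q_L=\sup_{y\in\C^k}\int_{\C^k}e^{-s|x-y|^2}\nu_L(dx).
\]
The functions $e^{-s|\cdot-y|^2}$ are uniformly bounded and uniformly Lipschitz. By Step 2, $Q_L$ therefore converges almost surely to $\sup_y\E e^{-s|\Gamma-y|^2}=(1+s\kappa)^{-k}$. Since $-\ln Q_L\ge0$, Fatou's lemma and \eqref{eq:gain} show that for large $L$,
\[
\bd(S)-\bd(S')\ge\frac kL\big(\ln(1+s\kappa)-3\big).
\]
By \eqref{eq:choice} and \eqref{eq:cost}, the right side is at least $\theta\,d(S,S')$.
\end{proof}

The lemma gives no lower bound on the size of a step. None is needed, because it applies to every spectrum in $\cS$, including limits of spectra that have already been notched. The exhaustion argument below is the one used for Ekeland's variational principle \cite{Eke}.

\begin{thm}\label{thm:main}
In either model of Definition~\ref{def:models}, every $S\in\cS$ satisfies
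\[
\bd(S)=\inf\{d(S,S'):\ S'\in\cS\text{ is perfect}\}.
\]
Moreover, let $E=-E$ be measurable with $|E|>0$, and let $\varepsilon>0$. There is a perfect $S'\le S$ in $\cS$ with $d(S,S')\le\bd(S)+\varepsilon$ that differs from $S$ only on a subset of $E$ of measure less than $\varepsilon$.
\end{thm}

\begin{proof}
If $S'$ is perfect, Proposition~\ref{prop:basic} gives $\bd(S)=\bd(S)-\bd(S')\le d(S,S')$. It remains to prove the second statement. Choose $t,\theta\in(0,1)$ and $s_0>1$ such that
\[
\frac{\bd(S)+\frac12\ln(1/t)}\theta\le\bd(S)+\varepsilon,\qquad\frac{2(\bd(S)+\varepsilon)}{\ln s_0}<\varepsilon .
\]
For $T,T'\in\cS$, write $T'\sqsubseteq T$ if the following hold: $T'=T$ outside $E$; $T'\le T/s_0$ wherever $T'\ne T$; and
\[
\bd(T)-\bd(T')\ge\theta\,d(T,T').
\]
This relation is reflexive. It is transitive because $d$ is additive along decreasing chains.

Start from $T_0=S/t$. Given $T_j$, choose $T_{j+1}\sqsubseteq T_j$ with
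\[
d(T_j,T_{j+1})\ge\tfrac12\sup\{d(T_j,T'):T'\sqsubseteq T_j\}.
\]
The supremum is at most $\bd(T_j)/\theta$, so this is possible. By transitivity and Proposition~\ref{prop:basic},
\[
\sum_jd(T_j,T_{j+1})\le\frac{\bd(T_0)}\theta\le\bd(S)+\varepsilon .
\]
By monotone convergence, the pointwise limit $T_\infty$ belongs to $\cS$, with $d(T_0,T_\infty)\le\bd(S)+\varepsilon$ and $d(T_j,T_\infty)\to0$. Since $\bd$ is continuous, $T_\infty\sqsubseteq T_j$ for every $j$.

Suppose that $\bd(T_\infty)>0$. Lemma~\ref{lem:notch} supplies $T'\sqsubseteq T_\infty$ with $d(T_\infty,T')>0$. Then $T'\sqsubseteq T_j$ for every $j$, so $d(T_j,T_{j+1})\ge\frac12d(T_\infty,T')$ for every $j$. This contradicts the convergence of the series. Hence $\bd(T_\infty)=0$.

By Lemma~\ref{lem:perfect}, $S'=tT_\infty$ is perfect. It satisfies $S'\le S$, it equals $S$ outside $E$, and $d(S,S')=d(T_0,T_\infty)\le\bd(S)+\varepsilon$. Finally, $S'\le S/s_0$ wherever $S'\ne S$, so $|\{S'\ne S\}|\le2d(S,S')/\ln s_0<\varepsilon$.
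\end{proof}

\begin{rmk}
For a stepping motor it is the increments of $Z$ that are stationary. If they satisfy the hypotheses of the signal model, the theorem applies to the differenced record and gives exact recovery of the steps. Differencing multiplies all spectra by $|1-e^{i\omega}|^2$, which does not change $d$.
\end{rmk}

The first corollary concerns the two scalar quantities in \eqref{eq:source}.

\begin{cor}\label{cor:scalar}
Consider the lattice model, or the signal model with independent $Z_n$. For every $\sigma>0$,
\[
\delta_1(\sigma^2)=\inf\Big\{I(X_0;X_{<0}):\ S\in\cS\text{ is perfect},\ \int S=\sigma^2\Big\}.
\]
\end{cor}

\begin{proof}
We have $I(X_0;X_{<0})=h(X_0)-\bar h(X)=\frac12\big(\ln\int S-\int\ln S\big)$, which is unchanged when $S$ is multiplied by a constant. If $\int S=\sigma^2$, then \eqref{eq:rates} and $\bar h(Y)\le h(Y_0)$ give
\[
\bd(S)\ge\delta_1(\sigma^2)-I(X_0;X_{<0}).
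\]
This proves that the infimum is at least $\delta_1(\sigma^2)$.

Conversely, $\bd(\sigma^2)=\delta_1(\sigma^2)$ by independence. Apply Theorem~\ref{thm:main} to a constant spectrum $\tau^2>\sigma^2$, with $\varepsilon<1-\sigma^2/\tau^2$. The resulting $S'$ has $\sigma^2<\int S'\le\tau^2$, and its noise satisfies
\[
I(X_0;X_{<0})\le d(\tau^2,S')\le\delta_1(\sigma^2)+\ln(\tau/\sigma)+\varepsilon .
\]
By Lemma~\ref{lem:perfect}, $S'$ remains perfect when scaled down to variance $\sigma^2$. Let $\tau\downarrow\sigma$.
\end{proof}

A convolutional lattice code \cite{SSF} transmits $F*z$, where $z$ is an integer sequence and $F=(1,F_1,\dots,F_m)$ is a minimum phase filter, that is, one with a stable causal inverse. Such a code has unit density, so Poltyrev's limit on the noise variance is $1/(2\pi e)$.

\begin{cor}\label{cor:poltyrev}
In the lattice model, the values of $v(S)$ over perfect $S\in\cS$ fill the interval $(0,1/(2\pi e))$. For every $0<\tau^2<1/(2\pi e)$ and $\eta>0$, there are a convolutional lattice code and a decoder whose symbol error probability in white Gaussian noise of variance $\tau^2$ is less than $\eta$, for every bounded integer input.
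\end{cor}

\begin{proof}
If $S$ is perfect, then $\bar h(X)=\bar h(Y)\le h(Y_0)<0$, since $Y_0$ is not uniform on $[0,1)$. Hence $v(S)<1/(2\pi e)$. By Corollary~\ref{cor:scalar}, there are perfect spectra of variance $\sigma^2$ with $\bar h(X)$ arbitrarily close to $h(X_0)-\delta_1(\sigma^2)=h(Y_0)$. This tends to zero as $\sigma\to\infty$. Lemma~\ref{lem:perfect} gives all smaller values of $v(S)$.

Take a perfect $S$ with $v(S)=\tau^2$. By martingale convergence, there are an integer $r$ and an integer valued function $\psi$ such that
\begin{equation}\label{eq:window}
P\big(\psi(Y_{-r}^r)\ne Z_0\big)<\eta .
\end{equation}
Let $F$ be the error filter for predicting $X_0$ from $X_{-2r}^{-1}$, and let $\tau_1^2\ge\tau^2$ be the mean square error. By the Levinson--Szeg\H{o} recursion \cite{Sim}, $F$ is minimum phase, and the noise $\widetilde X$ with spectrum $\tau_1^2/|\hat F|^2$ has the same covariances as $X$ up to lag $2r$. The receiver adds independent white noise of variance $\tau_1^2-\tau^2$ and inverts $F$, obtaining $z+\widetilde X$. Applying $\psi$ to the fractional parts recovers $\widetilde X_n$, and hence $z_n$, with probability greater than $1-\eta$.
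\end{proof}

\section{Explicit and Smooth Spectra}
This section concerns the lattice model. Put
\[
\ell(\omega)=\ln\frac1{|\sin(\omega/2)|},\qquad g=e^{-\beta\ell^\gamma}\qquad(\beta,\gamma>0).
\]
Then $g\in\cS$ is continuous, $g\le1$, and $g$ vanishes only at $\omega=0$. Borichev, Sodin and Weiss \cite{BSW} showed that an integer valued stationary sequence is periodic if its spectrum has a zero as deep as $e^{-b/|\omega|}$ with $b$ large. The zero of $g$ is much shallower. We show that it still prevents a sparse sequence from carrying much entropy per nonzero entry. The device of isolating one entry by a polynomial multiplier is in the spirit of Tur\'an's lemma.

\begin{lem}\label{lem:sparse}
Let $\gamma>2$ and $\beta,\varepsilon>0$. There is a constant $C$ such that every centered, stationary, square integrable, integer valued sequence $D$ with spectral density $f$ satisfies
\[
\bar H(D)\le C\,P(D_0\ne0)+2\varepsilon\int\frac fg .
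\]
\end{lem}

\begin{proof}
Put $\rho=P(D_0\ne0)$, $Q=\int f/g$ and $\chi_n=1_{D_n\ne0}$. Then $\bar H(D)\le\bar H(\chi)+H(D_0\mid\chi_0)$. Since $\E D_0^2\le Q$, comparison with a discrete Gaussian law gives
\[
H(D_0\mid\chi_0)\le\rho\ln\sum_{m\in\Z}e^{-\varepsilon m^2}+\varepsilon Q .
\]

On $\{D_0\ne0\}$, let $T$ be the distance back to the preceding nonzero entry. It is finite by recurrence. The block $\chi_1^N$ is determined by the position of its last nonzero entry, if any, and by the successive gaps read backwards until the block is left. Code a gap $t$ with probability $1/(t(t+1))$. This gives
\[
H(\chi_1^N)\le\ln(N+1)+N\,\E\big[\chi_0\ln(T(T+1))\big].
\]
Consequently
\begin{equation}\label{eq:gaps}
\bar H(\chi)\le\rho+2\sum_{j\ge0}P(A_j),\qquad A_j=\{D_0\ne0,\ T>2^j\}.
\end{equation}

Let $m=2^j$ and $w=\lceil j^{\gamma/2}\rceil$, with $j$ large enough that $1\le w\le m$. Let $\mathcal J$ be the set of $n\in[1,m]$ with $D_n\ne0$. Any two times at which a shift of $A_j$ occurs are more than $m$ apart, so the windows of length $m$ that follow them are disjoint. Counting the nonzero entries in a long block and taking expectations gives
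\[
P(A_j,\ \#\mathcal J>w)\le\rho/w .
\]
For each of the at most $(m+1)^w$ sets $J\subset\{1,\dots,m\}$ with $\#J\le w$, define a sequence supported on $|n|\le m$ by
\[
\phi^J_n=\binom{2m}{m}^{-1}\binom{2m}{m+n}\prod_{i\in J}\Big(1-\frac ni\Big).
\]
On $A_j\cap\{\mathcal J=J\}$ we have $\sum_n\phi^J_nD_n=D_0$, which has modulus at least one. By Chebyshev's inequality, this event has probability at most $Q\sup_\omega|\hat\phi^J|^2g$.

The binomial factor in $\phi^J$ has transform $4^m\binom{2m}m^{-1}\cos^{2m}(\omega/2)$, and $4^m\binom{2m}m^{-1}\le2m+1$. Multiplication by $n$ corresponds to differentiation, and the $a$-th derivative of $\cos^{2m}(\omega/2)$ has modulus at most $m^a|\cos(\omega/2)|^{2m-a}$ for $a\le m$. Expanding the product,
\[
|\hat\phi^J(\omega)|\le(2m+1)(m+1)^w|\cos(\omega/2)|^m .
\]
Consider separately the frequencies with $|\sin(\omega/2)|\ge m^{-1/4}$ and the others. We obtain $P(A_j)\le\rho j^{-\gamma/2}+\varepsilon_jQ$, where
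\[
\varepsilon_j=(2m+1)^2(m+1)^{3w}\max\big\{e^{-\sqrt m},\ e^{-\beta(\frac14\ln m)^\gamma}\big\}.
\]
The prefactor is $\exp O(j^{1+\gamma/2})$, and $1+\gamma/2<\gamma$. So $\sum_j\varepsilon_j$ converges, as does $\sum_jj^{-\gamma/2}$. Choose $j_0$ with $2\sum_{j>j_0}\varepsilon_j\le\varepsilon$, use $P(A_j)\le\rho$ for $j\le j_0$, and substitute in \eqref{eq:gaps}.
\end{proof}

The next lemma shows that such a zero removes errors that are already rare and independent.

\begin{lem}\label{lem:clean}
Let $\gamma>2$ and $\beta,\sigma>0$. There is $\eta=\eta(\beta,\gamma,\sigma)>0$ with the following property. Let $(X,\widehat X)$ be jointly stationary, where $X$ is centered Gaussian with spectral density at most $\sigma^2g$, and $\widehat X_n-X_n\in\Z$. If the events $\{\widehat X_n\ne X_n\}$ are independent and have probability at most $\eta$, then $X$ is almost surely a function of $\widehat X$.
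\end{lem}

\begin{proof}
Let $X'$ be a conditionally independent copy of $X$ given $\widehat X$. It suffices to show that $D=X-X'$ vanishes. The sequence $D$ is stationary, centered and integer valued, with a spectral density $f\le4\sigma^2g$. Define $\rho$ and $Q$ as in the preceding proof.

We bound $\bar H(D)$ from below in two ways, using one inequality. Let $\mathsf A$ be a discrete random variable with mass function $q$, and let $\Psi_a$ be random variables with $\E e^{\Psi_a}\le1$ for each value $a$. Then $\E[q(\mathsf A)e^{\Psi_{\mathsf A}}]\le1$, so Jensen's inequality gives
\begin{equation}\label{eq:select}
\E\Psi_{\mathsf A}\le H(\mathsf A).
\end{equation}

First, let $p$ be a real even trigonometric polynomial of degree $r$, and let $c$ be the result of passing $D$ through the filter with transfer function $p$. Apply \eqref{eq:select} with $\mathsf A=D_{1-r}^{N+r}$ to
\[
\sum_{n=1}^Nc_nX_n-\frac{\sigma^2}2\int\Big|\sum_{n=1}^Nc_ne^{in\omega}\Big|^2g ,
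\]
and to the same expression with $-X'$ in place of $X$. Add the two inequalities, divide by $N$ and let $N\to\infty$. By Fej\'er's theorem,
\[
\int pf-\sigma^2\int p^2fg\le2\bar H(D).
\]
Let $p$ tend uniformly to $1/(2\sigma^2(g+\varepsilon))$, and then let $\varepsilon\downarrow0$. The result is
\begin{equation}\label{eq:low1}
\bar H(D)\ge\frac Q{8\sigma^2}.
\end{equation}

Second, apply \eqref{eq:select} with $\mathsf A=D_1^N$ to
\[
\sum_{1\le n\le N,\ D_n\ne0}\Big(1_{\widehat X_n\ne X_n}\ln\frac1\eta-\ln2\Big),
\]
and to the same expression with $X'$ in place of $X$. The hypothesis of \eqref{eq:select} holds by independence. If $D_n\ne0$, then $\widehat X_n$ differs from at least one of $X_n$ and $X'_n$. Adding the two inequalities therefore gives
\begin{equation}\label{eq:low2}
\bar H(D)\ge\frac\rho2\ln\frac1{4\eta}.
\end{equation}

Lemma~\ref{lem:sparse} with $\varepsilon=1/(32\sigma^2)$ and \eqref{eq:low1} show that $\bar H(D)\le C\rho+\frac12\bar H(D)$. So $\bar H(D)\le2C\rho$. If $\ln(1/(4\eta))>4C$, then \eqref{eq:low2} forces $\rho=0$.
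\end{proof}

\begin{thm}\label{thm:explicit}
In the lattice model the following hold.
\begin{enumerate}
\item[(a)] If $\gamma>2$, there is $\sigma_\gamma>0$ such that $\sigma^2e^{-\ell^\gamma}$ is perfect for all $0<\sigma\le\sigma_\gamma$.
\item[(b)] For all $\sigma,\varepsilon>0$ there is an infinitely differentiable perfect spectrum $S\le\sigma^2$, with finitely many zeros, such that $d(\sigma^2,S)\le\bd_*(\sigma^2)+\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
In both parts the decoder draws an auxiliary Gaussian sequence $V$, independent of $X$. Since $\E[X_0\mid Y,V]=\E[X_0\mid Y]$, it is enough to recover $X_0$ from $(Y,V)$.

(a) Take $\beta=1$ and $\sigma\le1$, and let $V$ have spectrum $\sigma^2(1-g)$. Then $X+V$ is white with variance $\sigma^2$. Let $\widehat X_n$ be the point of $Y_n+\Z$ nearest to $-V_n$. Up to null sets, $\widehat X_n\ne X_n$ exactly when $|X_n+V_n|>1/2$. These events are independent and have probability at most $2e^{-1/8\sigma^2}$. Lemma~\ref{lem:clean} applies as soon as this is at most $\eta(1,\gamma,1)$.

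(b) Take $\gamma=3$, so that $g$ is infinitely differentiable. Choose $\beta$ with $d(1,g)\le\varepsilon/2$, and let $\eta=\eta(\beta,3,\sigma)$. By Theorem~\ref{thm:main} there is a perfect $S_1\le\sigma^2$ with $d(\sigma^2,S_1)\le\bd_*(\sigma^2)+\varepsilon/2$. Choose $r$ and $\psi$ so that \eqref{eq:window} holds for $S_1$.

Let $S_2$ be a Fej\'er mean of $S_1$ of degree $m$. It is a positive trigonometric polynomial with $S_2\le\sigma^2$, and $\int\ln S_2\ge\int\ln S_1$ by Jensen's inequality. As $m\to\infty$, the law of $2r+1$ consecutive noise samples under $S_2$ converges in total variation to their law under $S_1$. Fix $m$ so that \eqref{eq:window} also holds for $S_2$. Fix $N>m+2r$ and put
\[
S(\omega)=S_2(\omega)\,g(N\omega).
\]
This spectrum is smooth, has $N$ zeros, and satisfies the required bounds.

Let $X$ have spectrum $S$, and let $V$ have spectrum $S_2-S$. The decoder knows the fractional parts of $X+V$, a noise with spectrum $S_2$. It estimates $X_n+V_n$ by means of $\psi$ and subtracts $V_n$, obtaining $\widehat X_n\in X_n+\Z$. The covariances of $X+V$ vanish beyond lag $m$. The errors at the times $n\in N\Z$ are therefore independent, and each has probability less than $\eta$. Since $S_2$ has degree less than $N$, the subsequence $(X_{Nn})_n$ has spectral density $(\int S_2)\,g\le\sigma^2g$. Lemma~\ref{lem:clean}, applied to this subsequence, recovers $X_0$.
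\end{proof}

\section{Sharpness of the Hypotheses}
Ergodicity cannot be dropped from Theorem~\ref{thm:main}. Let the noise be white. Let $Z$ be identically zero with probability $1/2$, and a sequence of independent fair bits otherwise. Its deficit rate is half that of the fair bits, but any spectrum that is perfect for $Z$ is also perfect for the fair bits.

The notches must also be unboundedly deep in general. Suppose that $1/S$ is integrable and that the $Z_n$ are independent and not constant. By Kolmogorov's interpolation formula, the conditional variance of $X_0$ given all the other noise samples is $(\int1/S)^{-1}>0$. Revealing every $Z_n$ with $n\ne0$ shows that
\[
\bd_Z(S)\ge\delta_1\Big(\big(\textstyle\int1/S\big)^{-1}\Big)>0 .
\]

Finally, even a zero of infinite order need not be enough in Theorem~\ref{thm:explicit}(a). We use the strong Szeg\H{o} theorem \cite[Chapter 6]{Sim}. If $\varphi$ is real and Lipschitz with Fourier coefficients $\varphi_j$, and $T_N(e^\varphi)$ is the $N\times N$ Toeplitz matrix of $e^\varphi$, then $e^{-N\varphi_0}\det T_N(e^\varphi)$ increases to $\exp\sum_{j\ge1}j|\varphi_j|^2$. The proof is a weighted form of the classical construction of integer polynomials with small coefficients, degree about $k^2$, and a zero of order $k$ at $1$; see \cite{BEK}.

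\begin{thm}\label{thm:negative}
If $0<\gamma<3/2$, then $\bd_*(\sigma^2e^{-\ell^\gamma})>0$ for every $\sigma>0$.
\end{thm}

\begin{proof}
Since $\ell^\gamma\le1+\ell^{\gamma'}$ for $\gamma\le\gamma'$, monotonicity of $\bd_*$ allows us to assume $\gamma>1$. Put $S=\sigma^2e^{-\ell^\gamma}$. We shall use that $\int\ell=\ln2$ and $|\{\ell>x\}|\le e^{-x}$.

Let $u$ be large, and set
\[
k=\lceil\gamma u^{\gamma-1}\rceil,\qquad\Phi(x)=x^\gamma+2k(\ln2-x),\qquad\varphi=\Phi\big(\min(\ell,\ln k)\big).
\]
On $[0,u]$ we have $-2k\le\Phi'\le0$. Therefore
\begin{equation}\label{eq:dominate}
|1-e^{i\omega}|^{2k}e^{\ell^\gamma}=e^{\Phi(\ell)}\le e^\varphi\qquad\text{on }\{\ell\le u\}.
\end{equation}
Also $\varphi_0\le\int\ell^\gamma+2k\int(\ell-\ln k)^+\le4$. The function $\varphi$ has total variation at most $4k\ln k$, so $|\varphi_j|\le k\ln k/j$, and it satisfies $|\varphi'|\le k^2$. Use the first bound for $j\le k^4$, and the second with Parseval's identity for $j>k^4$. This gives
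\[
\sum_{j\ge1}j|\varphi_j|^2\le N:=\lceil6k^2\ln^3k\rceil .
\]
Hence $\det T_N(e^\varphi)\le e^{5N}$. By Minkowski's convex body theorem, there is a nonzero integer polynomial $b$ of degree less than $N$ with $\int|b(e^{i\omega})|^2e^\varphi\le e^5N$. Dividing by a power of $z$, we may assume $b(0)\ne0$.

Put $a(z)=(1-z)^kb(z)$. By \eqref{eq:dominate}, and because $2\gamma-2<1$,
\[
\int_{\{\ell\le u\}}\frac{|a|^2}S\le\frac{e^5N}{\sigma^2}=o(u).
\]
Since $e^\varphi\ge k^{-2k}$, we have $\sup|b|^2\le e^5N^2k^{2k}$. On $\{\ell>u\}$ it follows that $|a|^2\le e^5N^2(2ke^{-u})^{2k}\le1$.

Let $Z=a*B$, where the $B_n$ are independent Bernoulli variables with mean $p=e^{-u/2}$. This is an ergodic integer valued signal, and $\bar H(Z)\ge H(Z_0\mid B_{<0})=H(B_0)\ge pu/2$. Its spectral density is at most $p|a|^2$. Gaussian sequences maximize entropy for a given covariance, so
\begin{align*}
\bar h(X+Z)-\bar h(X)&\le\frac12\int\ln\Big(1+\frac{p|a|^2}S\Big)\\
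&\le\frac p2\int_{\{\ell\le u\}}\frac{|a|^2}S+\frac12\int_{\{\ell>u\}}\ln\Big(1+\frac1S\Big)=o(pu)+O(u^\gamma e^{-u}).
\end{align*}
The right side is $o(pu)$. Thus $\bd_Z(S)>0$ for large $u$, and $\bd_*(S)\ge\bd_Z(S)$ by Remark~\ref{rmk:sup}.
\end{proof}

\section{Conclusion}
For an ergodic discrete signal with $H(Z_0)<\infty$, in stationary Gaussian noise with a log-integrable spectral density, the deficit rate in $h(X+Z)\le H(Z)+h(X)$ is the infimum of the entropy rate that must be filtered out of the noise to make the signal exactly recoverable. For white noise, the integral \eqref{eq:source}, introduced in \cite{MTBS} as an upper bound, is the exact amount when all integer sequences are to be recovered. The estimate of \cite{MTBS} thus acquires a new reading: when $\sigma$ is small, a change of white noise costing about $e^{-1/8\sigma^2}$ nats per sample eliminates every error.

\section{Future Work}
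The proof of Theorem~\ref{thm:main} gives no bound on the widths of the notches, and hence none on the filter length in Corollary~\ref{cor:poltyrev}. Quantitative versions and efficient decoders would be needed for applications. Theorems~\ref{thm:explicit} and~\ref{thm:negative} leave the range $3/2\le\gamma\le2$ undecided. We also do not know whether a rational spectrum can be perfect in the lattice model.

\begin{thebibliography}{99}
\bibitem{BP} D. Barrera and M. Peligrad, ``Quenched limit theorems for Fourier transforms and periodogram,'' \emph{Bernoulli}, vol. 22, 2016.
\bibitem{BSW} A. Borichev, M. Sodin and B. Weiss, ``Spectra of stationary processes on $\Z$,'' arXiv:1701.03407.
\bibitem{BEK} P. Borwein, T. Erd\'elyi and G. K\'os, ``Littlewood-type problems on $[0,1]$,'' \emph{Proc. London Math. Soc.}, vol. 79, 1999.
\bibitem{Eke} I. Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol. 47, 1974.
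\bibitem{Fur} H. Furstenberg, ``Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation,'' \emph{Math. Systems Theory}, vol. 1, 1967.
\bibitem{GOD} R. M. Gray, D. S. Ornstein and R. L. Dobrushin, ``Block synchronization, sliding-block coding, invulnerable sources and zero error codes for discrete noisy channels,'' \emph{Ann. Probab.}, vol. 8, 1980.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{HH} P. Hall and C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Kie} J. C. Kieffer, ``Zero-error stationary coding over stationary channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 56, 1981.
\bibitem{LPP} N. Lev, R. Peled and Y. Peres, ``Separating signal from noise,'' arXiv:1312.6843.
\bibitem{MTBMS} J. Melbourne, S. Talukdar, S. Bhaban, M. Madiman and M. Salapaka, ``The differential entropy of mixtures: New bounds and applications,'' arXiv:1805.11257.
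\bibitem{MTBS} J. Melbourne, S. Talukdar, S. Bhaban and M. V. Salapaka, ``Error bounds on a mixed entropy inequality,'' arXiv:1805.11260.
\bibitem{OTHSW} O. Ordentlich, G. Tabak, P. K. Hanumolu, A. C. Singer and G. W. Wornell, ``A modulo-based architecture for analog-to-digital conversion,'' arXiv:1806.08968.
\bibitem{PW} M. Peligrad and W. B. Wu, ``Central limit theorem for Fourier transforms of stationary processes,'' \emph{Ann. Probab.}, vol. 38, 2010.
\bibitem{Pol} G. Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.
\bibitem{SSF} O. Shalvi, N. Sommer and M. Feder, ``Signal codes,'' arXiv:0806.4773.
\bibitem{Sim} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society, 2005.
\end{thebibliography}

\end{document}
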